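\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\Hy}{\mathcal H}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\Par}{\operatorname{par}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\de}{\operatorname{de}}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\mb}{\operatorname{mb}}

\title{The Smallest Chain Event Graphs for Causal Networks\\ and for Hypotheses Free of the Sample Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

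\begin{document}
\maketitle

\begin{abstract}
Chain event graphs (CEG's) generalise discrete Bayesian networks (BN's), and their event trees may split on arbitrary functions of the measurements. We prove that in two broad settings this freedom saves nothing. One is the observed margin of a causal BN with hidden confounders, on any finite state spaces. The other, on sufficiently large state spaces, is any class of positive distributions closed under splitting values and pairing independent systems, such as that given by a list of conditional independence statements. Among CEG's that contain the model and have the observed configurations as atoms, both the dimension and the size (directed edges minus vertices plus one) are minimised exactly by reading the variables in a fixed order. For causal BN's we also determine when such a CEG can express all single-variable manipulations of a given set of variables, and the exact cost of doing so, which can be exponential.
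\end{abstract}

\section{Introduction}

A chain event graph is built from an event tree by declaring that some vertices share a distribution and then merging vertices with identical futures. Every discrete BN can be written as a CEG \cite{SA}. Riccomagno and Smith \cite{RS} gave CEG's a causal semantics, developed further in \cite{Th,TSR}, in which a manipulation overwrites the distributions at chosen vertices of the tree.

Among the informal reservations that close \cite{RS} are the following three. A CEG can be very large. It can display only so many factorisations at once. And an analyst whose causal hypothesis should not depend on the sample space has to return to BN's. It is not evident that these limits are inherent, because the event tree is ours to choose. It may ask about any function of the measurements, reveal a variable a little at a time, and use different orders on different branches. In this paper we prove exact lower bounds that hold for all such trees. Two examples show the questions involved.

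\begin{example}\label{ex:trial}
A patient receives a treatment $X_1$, takes a test $X_2$, receives a second treatment $X_3$ chosen in the light of both, and has an outcome $X_4$. An unrecorded frailty $F$ affects the test and the outcome. The first treatment is believed to act on the outcome only through the second, so the causal BN has edges
\[
X_1\to X_2\to X_3\to X_4,\qquad X_1\to X_3,\qquad X_2\leftarrow F\to X_4 .
\]
The observed variables satisfy no conditional independence. Yet $\sum_{x_2}P(x_2|x_1)P(x_4|x_1,x_2,x_3)$ does not depend on $x_1$ \cite{Ro,VP}. Can some CEG on the observed records use this constraint to save even one parameter?
\end{example}

\begin{example}\label{ex:engine}
An engine is stripped of parts $1,\dots,m$, which are then refitted in reverse order. Binary variables $X_i$ and $X_i'$ record whether part $i$ comes off and goes back cleanly. The causal BN has edges $X_i\to X_{i+1}$, $X_i\to X_i'$ and $X'_{i+1}\to X_i'$. Drawn in the order of events, its CEG has exponentially many vertices. Drawn in the order $X_m,X_m',\dots,X_1,X_1'$, a CEG of the same model has linearly many. Is there a small CEG that also expresses the manipulations of the BN?
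\end{example}

The answer to both questions is no. We consider CEG's whose atoms are the configurations of the observed variables, and two kinds of model: margins of causal BN's with hidden confounders, and hypotheses that are \emph{free of the sample space} in a sense made precise in Definition~\ref{def:free}. For the second kind the state spaces must be large, and we show that this condition cannot be dropped. Theorem~\ref{thm:main} says that no CEG containing such a model has fewer parameters than the best BN containing it, or smaller size than the CEG of the best fixed ordering. In particular, such a model is a CEG model only if it is a BN model. Theorem~\ref{thm:causal} gives the corresponding exact bounds for a causal BN when the CEG must also express its manipulations.

Earlier work on the relation between the two classes asks different questions. Varando, Carli and Leonelli \cite{VCL} find the smallest BN containing a given staged tree, with the order of the variables fixed. G\"orgen and Smith \cite{GS} study the different trees that represent one model. Staged tree models have rational maximum likelihood estimators \cite{DMS}, which prevents the exact representation of many models but does not say how large a containing CEG must be.

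The closest lower bounds we know come from complexity theory. Decision diagrams for certain Boolean formulas have size exponential in a width parameter \cite{ACMS}. Komarath, Pandey and Rahul \cite{KPR} determine the monotone complexity of the homomorphism polynomial of a fixed graph, up to factors depending on the graph. Building on \cite{JS}, they read a decomposition of the graph from each monomial and then count. Section~\ref{sec:order} starts from the same idea, but a randomisation removes every loss of constants. Those works do not treat hidden variables, non-graphical hypotheses or manipulations.

Section~\ref{sec:ceg} gives the definitions. Section~\ref{sec:order} turns a tree into a random ordering of the variables, under a condition called separability. Section~\ref{sec:sep} verifies this condition for the two kinds of model, and Section~\ref{sec:man} treats manipulations.

\section{Chain event graphs on a product space}\label{sec:ceg}

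Let $N=\{1,\dots,n\}$, and let $X_i$ take values in a set $\X_i$ of finite size $q_i\ge2$. For $T\subseteq N$ put $\X_T=\prod_{i\in T}\X_i$ and $q_T=|\X_T|$, with $q_\emptyset=1$. Write $\X=\X_N$. A \emph{model} is a non-empty set $\M$ of strictly positive distributions on $\X$. A conditional independence statement \emph{holds in} $\M$ if it holds for every member.

A variable $i$ is \emph{fixed} in an event $A\subseteq\X$ if $x_i$ is constant on $A$. The event \emph{depends on} $i$ if some $x\in A$ and $x'\notin A$ differ only at $i$.

\subsection{Stages and positions}

An \emph{event tree on $\X$} is a rooted tree whose leaves, the atoms, are in bijection with $\X$. The other vertices are \emph{situations}, and each has at least two children. We identify a vertex with the set $A\subseteq\X$ of atoms below it. No other relation between the tree and the variables is assumed.

\begin{definition}
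A \emph{CEG on $\X$} is specified by an event tree and a partition of its situations into \emph{stages}. All situations $A$ in a stage $u$ have the same number $\deg u$ of children, listed as $A^1,\dots,A^{\deg u}$. The model of the CEG consists of the positive $P$ for which $P(A^e|A)=P(B^e|B)$ for all $e$ whenever $A$ and $B$ share a stage. The CEG \emph{contains} $\M$ if its model does.
\end{definition}

Two situations are in the same \emph{position} if their subtrees are isomorphic by a map preserving stages and the listing of children. The graph of a CEG $\C$ has one vertex for each position $w$, with $\deg w$ outgoing directed edges, and one sink \cite{RS}. The \emph{dimension} and the \emph{size} of $\C$ are
\[
d(\C)=\sum_{\text{stages }u}(\deg u-1),\qquad s(\C)=\sum_{\text{positions }w}(\deg w-1).
\]
Thus $d(\C)$ counts the free primitive probabilities. The size is the number of directed edges minus the number of vertices plus one, and the number of directed edges lies between $s(\C)$ and $2s(\C)$.

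\subsection{Ordered CEG's}

Fix a model $\M$ and a linear ordering $\sigma$ of $N$. Let $\pre(i)$ be the set of predecessors of $i$. Let $\Par(i)$ consist of those $j\in\pre(i)$ such that $P(x_i|x_{\pre(i)})$ depends on $x_j$ for some $P\in\M$. For $T\subseteq\pre(i)$,
\begin{equation}\label{eq:par}
X_i\indep X_{\pre(i)\setminus T}\mid X_T\text{ holds in }\M\quad\Longleftrightarrow\quad \Par(i)\subseteq T .
\end{equation}
The \emph{frontier} at $i$ is $\fr(i)=\pre(i)\cap\bigcup_{j\notin\pre(i)}\Par(j)$.

The \emph{ordered CEG} $\C_\sigma$ reads the variables one at a time in the order $\sigma$. Two situations that read $X_i$ share a stage when they agree on $\Par(i)$, and hence share a position exactly when they agree on $\fr(i)$. The model of $\C_\sigma$ is that of the BN with parent sets $\Par(i)$, and it contains $\M$. Its dimension and size are
\[
d(\sigma)=\sum_{i\in N}(q_i-1)\,q_{\Par(i)},\qquad s(\sigma)=\sum_{i\in N}(q_i-1)\,q_{\fr(i)} .
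\]
By (\ref{eq:par}), $\min_\sigma d(\sigma)$ is the least dimension of a BN on $X_1,\dots,X_n$ that contains $\M$.

\subsection{Two kinds of model}

\begin{definition}
A \emph{causal BN with hidden confounders} is a directed acyclic graph $G$ on $N\cup H$ in which the vertices of $H$, possibly none, have no parents. Each hidden variable has a given finite state space of size at least two. A parameter $\theta$ consists of a conditional probability table $\theta_v$ for every vertex $v$, and $P_\theta$ is the resulting margin on $\X$. The model $\M_G$ is the set of $P_\theta$ with all tables strictly positive.
\end{definition}

The second kind of model need not come from a graph.

\begin{definition}\label{def:free}
Let $\Hy$ be a non-empty class of strictly positive distributions of $n$ variables, on finite product spaces of any sizes. It is \emph{free of the sample space}, or \emph{free}, if it is closed under two operations.
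\begin{enumerate}
\item \emph{Splitting.} Let $p\in\Hy$ be defined on $\prod_i\Y_i$, let $\ell_i:\X_i\to\Y_i$ be onto, and let $w_i:\X_i\to(0,1]$ sum to one on each fibre of $\ell_i$. Then $p(\ell_1(x_1),\dots,\ell_n(x_n))\prod_i w_i(x_i)$ is in $\Hy$.
\item \emph{Pairing.} If $Y$ and $Y'$ are independent vectors with laws in $\Hy$, then the law of the $n$ variables $(Y_i,Y_i')$ is in $\Hy$.
\end{enumerate}
We write $\Hy(\X)$ for the set of members defined on $\X$.
\end{definition}

So a free hypothesis survives renaming values, adding irrelevant detail to each record, and recording two unrelated systems side by side.

\subsection{Examples}

\begin{example}
The positive distributions satisfying any given list of conditional independence statements form a free hypothesis. So do those satisfying the constraint in Example~\ref{ex:trial}, and those for which two adjustment formulae agree:
\[
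\sum_{x_3}P(x_2|x_1,x_3)P(x_3)=\sum_{x_4}P(x_2|x_1,x_4)P(x_4).
\]
In each case splitting multiplies both sides of a defining identity by the same factor, and pairing multiplies two instances of the identity together.
\end{example}

\begin{example}\label{ex:parity}
Let all variables be binary, let $X_1,\dots,X_{n-1}$ be independent, and let the law of $X_n$ given them depend only on the parity of their sum. For $n=3$ this is the room allocation example of \cite{RS}. It is the model of a CEG of dimension $n+1$. It contains the law proportional to $2+(-1)^{x_1+\dots+x_n}$, so the last variable $i$ of any ordering has $\Par(i)=N\setminus\{i\}$, and $d(\sigma)\ge2^{n-1}$. Here a CEG is exponentially better than every BN.

This model is invariant under renaming the values of any variable. Splitting and pairing either rename values or enlarge a state space. Hence the model equals $\Hy(\{0,1\}^n)$ for the free hypothesis $\Hy$ that it generates. A theorem about all free hypotheses therefore needs a lower bound on the $q_i$.
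\end{example}

\section{From a tree to an ordering}\label{sec:order}

\subsection{Separable models}

For $x\in A\subseteq\X$ define, using the usual order of $N$,
\[
V_i(A,x)=\{y_i: y\in A,\ y_j=x_j\text{ for all }j<i\},\qquad R(A,x)=\{i: V_i(A,x)\ne\X_i\}.
\]
If $i$ is fixed in $A$ then $|V_i(A,x)|=1$. If $i\in R(A,x)$ then $A$ depends on $i$.

\begin{definition}\label{def:sep}
An \emph{array} for $\M$ is a finite matrix of non-empty events $A_r^e$, with rows $r$ and columns $e$, such that $(P(A_r^e))$ has rank one for every $P\in\M$. Let $Z$ be the set of variables fixed in the union of all these events, and let $z$ be their values. The array is \emph{separated} if $N\setminus Z$ has a partition into two possibly empty sets $I,K$ such that
\begin{enumerate}
\item[(a)] there are sets $E^e\subseteq\X_I$ and $C_r\subseteq\X_K$ with $A_r^e=E^e\times\{z\}\times C_r$ for all $r,e$;
\item[(b)] for all $r,e$ and $x\in A_r^e$, with $R=R(A_r^e,x)$, the statement $X_{R\cap I}\indep X_{R\cap K}\mid X_Z$ holds in $\M$.
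\end{enumerate}
The model is \emph{separable} if every array for it is separated.
\end{definition}

\subsection{A random ordering}

A general tree reveals a variable gradually. We choose at random the moment at which the variable is deemed to have been read.

Draw $x$ uniformly from $\X$, and let $\X=A_0\supset A_1\supset\dots\supset A_l=\{x\}$ be its path in the tree. Draw $\xi_i$ uniformly from the open interval $(1,q_i)$, with all draws independent, and put
\[
S_t=\{i\in N:\ \xi_i\le q_i/|V_i(A_t,x)|\}.
\]
Then $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_l=N$, and
\begin{equation}\label{eq:sandwich}
\{i: i\text{ is fixed in }A_t\}\subseteq S_t\subseteq R(A_t,x).
\end{equation}
The \emph{random ordering} of the tree lists the variables as they enter the sets $S_t$, breaking ties by index.

\begin{lemma}\label{lem:order}
If $\C$ contains a separable model $\M$, then its random ordering $\sigma$ satisfies $\mathbb E\,d(\sigma)\le d(\C)$ and $\mathbb E\,s(\sigma)\le s(\C)$.
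\end{lemma}

\begin{proof}
The children $A^e$ of the situations $A$ in a stage $u$ form an array. So
\[
A^e=E^e\times\{z\}\times C_A,\qquad A=E\times\{z\}\times C_A,
\]
where $E$ is the disjoint union of the $E^e$, and $I,Z,K,z$ and the $E^e$ depend only on $u$. No situation of $u$ lies below another, since that would give $E\subseteq E^e$ for some $e$. Hence the situations of $u$ are disjoint, and so are the sets $C_A$. Thus
\begin{equation}\label{eq:pack}
\sum_{A\in u}|C_A|\le q_K .
\end{equation}

Suppose that $A_t=A\in u$ and $A_{t+1}=A^e$. By the product form, $V_i(A,x)=V_i(A^e,x)$ for $i\notin I$, so every $i\in S_{t+1}\setminus S_t$ lies in $I$. For such an $i$, (\ref{eq:sandwich}) gives $Z\subseteq\pre(i)$ and $\pre(i)\cup\{i\}\subseteq R(A^e,x)$. From (b), by decomposition and weak union,
\[
X_i\indep X_{\pre(i)\cap K}\mid X_{Z\cup(\pre(i)\cap I)} .
\]
By (\ref{eq:par}) this gives
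\begin{equation}\label{eq:incl}
\Par(i)\subseteq Z\cup(\pre(i)\cap I).
\end{equation}
The variables that enter at this step therefore contribute to $d(\sigma)$ at most the telescoping sum
\begin{equation}\label{eq:step}
\sum_{i\in S_{t+1}\setminus S_t}(q_i-1)\,q_Z\,q_{\pre(i)\cap I}=q_Z\bigl(q_{S_{t+1}\cap I}-q_{S_t\cap I}\bigr).
\end{equation}

Given $x$, the events $\{i\in S_t\}$, $i\in N$, are independent, and $1+(q_i-1)\Pr(i\in S_t\mid x)=q_i/|V_i(A,x)|$. Hence
\[
\mathbb E\,(q_{S_t\cap I}\mid x)=q_I\,\nu_E(x_I),\qquad\text{where }\ \nu_E(x_I)=\prod_{i\in I}\frac1{|V_i(A,x)|}.
\]
By the product form, $\nu_E(x_I)$ depends only on $E$ and $x_I$. It is a probability mass function on $E$. Indeed it is the law of a point whose coordinates are chosen in increasing order, each uniformly among the values that can still be completed to a point of $E$, as in Knuth's method of sampling a tree \cite{Kn}. Likewise $\mathbb E\,(q_{S_{t+1}\cap I}\mid x)=q_I\nu_{E^e}(x_I)$.

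Averaging (\ref{eq:step}) over $x$, the expected contribution of the stage $u$ is at most
\[
\frac{q_Zq_I}{q_N}\sum_{A\in u}|C_A|\sum_e\sum_{y\in E^e}\bigl(\nu_{E^e}(y)-\nu_E(y)\bigr)=\frac{\sum_{A\in u}|C_A|}{q_K}\,(\deg u-1)\le\deg u-1 .
\]
Summing over stages proves the first inequality.

Now let $w$ be a position. Form the array whose rows are the situations $A\in w$ and whose entries are the single atoms below $A$, matched by the isomorphisms of the subtrees. For a single atom $R=N$, so separability gives $I,Z,K$ with $X_I\indep X_K\mid X_Z$. Grouping the atoms by child, we again have $A^e=E^e\times\{z\}\times C_A$ with $E^e$ independent of $A$. The $C_A$ are now distinct singletons, so (\ref{eq:pack}) holds for $w$.

If $A_t\in w$ then $Z\cup K\subseteq S_t$ by (\ref{eq:sandwich}). Let $i\in S_{t+1}\setminus S_t$. Every $j\notin\pre(i)$ lies in $I$, so $\Par(j)\cap K=\emptyset$ by (\ref{eq:par}). Thus (\ref{eq:incl}) holds with $\fr(i)$ in place of $\Par(i)$. The same computation bounds the expected contribution of $w$ to $s(\sigma)$ by $\deg w-1$.
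\end{proof}

\section{The smallest CEG containing a model}\label{sec:sep}

Both proofs of separability start from a standard consequence of unique factorisation.

\begin{lemma}\label{lem:factor}
Let $(f_r^e)$ be a matrix of real polynomials whose $2\times2$ minors vanish. Suppose that the indeterminates are divided into blocks and that every entry has degree at most one in each block. Then the blocks can be partitioned into $U$ and $W$ so that $f_r^e=g_eh_r$, where the polynomials $g_e$ involve only blocks in $U$ and the polynomials $h_r$ only blocks in $W$.
\end{lemma}

\begin{proof}
Set $h_r=0$ for zero rows and $g_e=0$ for zero columns, and discard them. Divide each remaining row by the greatest common divisor $h_r$ of its entries. The resulting rows are primitive and proportional, so after rescaling the $h_r$ they all equal one row $(g_e)$. Degrees in a block add under multiplication, so no block occurs both in some $g_e$ and in some $h_r$.
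\end{proof}

\subsection{Hidden confounders}

In the free coordinates of the tables, $P_\theta(A)$ is a polynomial of degree at most one in each block $\theta_v$. Polynomial identities and weak inequalities that hold for positive tables extend to tables with zeros.

We use two kinds of deterministic table. Let $x$ be a configuration of $N\cup H$. Under the parameter $\delta(x)$ each vertex $v$ takes the value $x_v$ whatever its parents do. Next let $c_0\to\dots\to c_l$ be a directed path, and choose values $x^*_{c_j}\ne x_{c_j}$. The \emph{relay} along this path changes the tables of $c_1,\dots,c_l$ so that $c_j$ takes $x_{c_j}$ if $c_{j-1}$ takes $x_{c_{j-1}}$, and takes $x^*_{c_j}$ otherwise.

\begin{lemma}\label{lem:hidden}
For every causal BN $G$ with hidden confounders, $\M_G$ is separable.
\end{lemma}

\begin{proof}
Given an array, Lemma~\ref{lem:factor} partitions $N\cup H$ into $U,W$ with
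\[
P_\theta(A_r^e)=g_e(\theta_U)\,h_r(\theta_W).
\]
Take $\theta=\delta(x)$, with the hidden values held constant. Then the indicator of $A_r^e$ is a function of $(e,x_{U\cap N})$ times a function of $(r,x_{W\cap N})$. This gives (a), with $I=(U\cap N)\setminus Z$ and $K=(W\cap N)\setminus Z$.

Fix $r$ and $e$. Let $\Delta$ be the set of variables on which $A_r^e$ depends, and let $\bar\Delta$ consist of $\Delta$ and its ancestors. Note that $\Delta$ contains $Z$ and every $R(A_r^e,x)$. Call an edge $j\to c$ \emph{bad} if $c\in\bar\Delta$, $j\notin Z$, and $j,c$ lie on opposite sides of the partition $U,W$. The law of $X_{\bar\Delta}$ is the product of the tables of $\bar\Delta$. If no edge is bad, it is a function of the variables in $U\cup Z$ times a function of those in $W\cup Z$, and (b) follows.

Otherwise choose a bad edge $j\to c$ and a path $c=c_0\to\dots\to c_l\in\Delta$ with $l\ge0$ as small as possible. Then $c_0,\dots,c_{l-1}$ lie outside $\Delta$, hence outside $Z$, and no edge of the path is bad. So the whole path lies on one side. Exchanging rows and columns if necessary, suppose that it lies in $W$ and that $j\in U$.

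Choose $x\in A_r^e$ and $x'\notin A_r^e$ differing only at $c_l$, and extend $x$ arbitrarily to $H$. There is a configuration $y$ with $y_W=x_W$ and $y_j\ne x_j$ whose observed part lies in some $A_r^{e'}$. This is clear if $j$ is hidden, and follows from (a) and $j\notin Z$ otherwise. Obtain tables $\eta$ for $W$ from $\delta(x)_W$ as follows. Put a relay along the path, with $x^*_{c_l}=x'_{c_l}$. Let $c$ take $x^*_c$ if $j$ takes $x_j$, and $x_c$ otherwise.

The parameter $\delta(x)$ produces $x$, so $g_e(\delta(x)_U)\ne0$. The parameter $(\delta(y)_U,\eta)$ produces $y$, so $h_r(\eta)\ne0$. Hence $A_r^e$ has positive probability under $(\delta(x)_U,\eta)$. But this parameter produces a configuration that agrees with $x'$ on $\Delta$ and so lies outside $A_r^e$. This is a contradiction.
\end{proof}

\subsection{Hypotheses free of the sample space}

Here there is no parametrisation to factorise. We create one by splitting, and use pairing to exclude accidental factorisations. Pairing is the device used in \cite{GP} to combine counterexamples to different independence statements.

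We also need the product Ramsey theorem \cite[Section 5.1]{GRS}. Given $n$, $\rho$ and a number of colours, every colouring of a product of $n$ sufficiently large sets is constant on some product of $n$ subsets of size $\rho$.

\begin{lemma}\label{lem:free}
For every free hypothesis $\Hy$ there is an integer $q_0(\Hy)$ such that $\Hy(\X)$ is non-empty and separable whenever all $q_i\ge q_0(\Hy)$.
\end{lemma}

\begin{proof}
Splitting shows that $\Hy(\X)$ is non-empty for large $q_i$. There are finitely many conditional independence statements about $n$ variables. Fix a finite non-empty $\mathcal P\subseteq\Hy$ such that each statement that fails for a member of $\Hy$ fails for a member of $\mathcal P$. Below, \emph{bounded} means bounded in terms of $n$ and $\mathcal P$ alone. Suppose that some array for $\Hy(\X)$ is not separated.

\smallskip
\emph{Step 1: a bounded set of witnesses.} For a partition $I,K$ of $N\setminus Z$, condition (a) is equivalent to
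\begin{equation}\label{eq:mix}
x\in A_r^e\ \text{ and }\ x'\in A_{r'}^{e'}\quad\Longrightarrow\quad(x_I,z,x'_K)\in A_{r'}^e .
\end{equation}
We mark some triples $(r,e,x)$ with $x\in A_r^e$, and some values.
\begin{itemize}
\item For each partition violating (a), mark two triples violating (\ref{eq:mix}).
\item For each other partition, mark a triple violating (b). Also mark a value $\bar x_i\notin V_i(A_r^e,x)$ for every $i\in R(A_r^e,x)$.
\item For each $i\notin Z$, mark two triples whose points differ at $i$.
\end{itemize}
From now on we consider only the rows and columns that occur in marked triples, leaving $Z$ unchanged. Let $L_i\subseteq\X_i$ consist of the marked values of $X_i$ and the $i$th coordinates of the marked points. The numbers of rows and columns and the sizes $|L_i|$ are bounded.

A \emph{pattern} is an element $\alpha\in\prod_{i\in T}L_i$ for some $T\subseteq N$, called its domain. Let $p\in\Hy$ be the law of a vector $Y$, and let $\ell_i:L_i\to\Y_i$ be any maps. They define a positive function on patterns,
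\[
\mu(\alpha)=p\bigl(Y_i=\ell_i(\alpha_i)\text{ for all }i\in T\bigr),
\]
which we call a \emph{profile}. Let $\mu_1,\dots,\mu_\kappa$ be all the profiles with $p\in\mathcal P$, so that $\kappa$ is bounded. For $\tau\in\mathbb R^\kappa$ put $\mu^\tau=\prod_j\mu_j^{\tau_j}$. Let $\Lambda=\{1,\dots,2^n+1\}^\kappa$. Pairing multiplies profiles. So for $\tau\in\Lambda$, the function $\mu^\tau$ is a profile of a member of $\Hy$ with at most $\rho$ values per variable, where $\rho$ is bounded.

\smallskip
\emph{Step 2: a homogeneous box.} Colour each $y\in\prod_i(\X_i\setminus L_i)$ by recording, for all $r,e$ and all patterns $\alpha$ with domain $T$, whether $(\alpha,y_{N\setminus T})\in A_r^e$. The number of colours is bounded. If all $q_i$ exceed a bounded threshold, which we take as $q_0(\Hy)$, there are sets $O_i\subseteq\X_i\setminus L_i$ of size $\rho$ on whose product the colour is constant.

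On the box $\prod_i(L_i\cup O_i)$ our events do not distinguish between the values in any $O_i$. Their indicators therefore have unique expansions on the box of the form
\begin{equation}\label{eq:expand}
1\{x\in A_r^e\}=\sum_\alpha c_r^e(\alpha)\,1\{x\text{ extends }\alpha\}.
\end{equation}

\smallskip
\emph{Step 3: one partition for all profiles.} Let $\tau\in\Lambda$, and let $p$ and $\ell_i$ give the profile $\mu^\tau$ as in Step 1. Extend $\ell_i$ to $\X_i$ so that it maps $O_i$ onto $\Y_i$. Give the values in $L_i$ arbitrary small positive weights, and give the values outside $L_i\cup O_i$ weight $\varepsilon$. Spread the remaining weight of each fibre over its part in $O_i$. Splitting yields a member of $\Hy(\X)$. As $\varepsilon\to0$ its mass concentrates on the box, and by (\ref{eq:expand}) the probability of $A_r^e$ tends to
\[
f_r^e(w)=\sum_\alpha c_r^e(\alpha)\,\mu^\tau(\alpha)\prod_{i\in T}w_i(\alpha_i).
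\]
The $2\times2$ minors of $(f_r^e)$ vanish on an open set of weights, and hence identically. Each entry has degree at most one in each block $w_i$, so Lemma~\ref{lem:factor} applies.

For $U\subseteq N$ write each pattern as a pair $(a,b)$ of its parts on $U$ and on $N\setminus U$. For real $\tau$, let $\Gamma_U(\tau)$ be the matrix with rows $(e,a)$, columns $(r,b)$ and entries $c_r^e(a,b)\mu^\tau(a,b)$. Comparing coefficients in Lemma~\ref{lem:factor} shows that for each $\tau\in\Lambda$ some $\Gamma_U(\tau)$ has rank at most one.

Every $2\times2$ minor of $\Gamma_U(\tau)$ has the form $\gamma\exp\langle\lambda,\tau\rangle-\gamma'\exp\langle\lambda',\tau\rangle$. Its zero set is empty, an affine hyperplane, or all of $\mathbb R^\kappa$. A hyperplane contains at most a fraction $1/(2^n+1)$ of $\Lambda$, and there are only $2^n$ sets $U$. So for some $U$, the matrix $\Gamma_U(\tau)$ has rank at most one for \emph{all} real $\tau$. Fix this $U$, and put $I=U\setminus Z$ and $K=N\setminus(U\cup Z)$.

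\smallskip
\emph{Step 4: this partition satisfies (a).} At $\tau=0$ we find that $c_r^e(a,b)$ is a function of $(e,a)$ times a function of $(r,b)$. By (\ref{eq:expand}), the indicator of $A_r^e$ on the box is a function of $(e,x_U)$ times a function of $(r,x_{N\setminus U})$. So no two marked triples violate (\ref{eq:mix}), and by Step 1 the partition $I,K$ satisfies (a). Hence we marked a triple that violates (b) for it.

\smallskip
\emph{Step 5: this triple cannot violate (b).} Let $\mathcal A$ and $\mathcal B$ be the sets of parts $a$ and $b$ that occur in non-zero coefficients. By Step 4 every $(a,b)\in\mathcal A\times\mathcal B$ has a non-zero coefficient for some $r,e$. Comparing $\tau=0$ with the unit vectors gives
\begin{equation}\label{eq:cross}
\mu_j(a,b)=\frac{\mu_j(a,b')\,\mu_j(a',b)}{\mu_j(a',b')}\qquad(a,a'\in\mathcal A,\ b,b'\in\mathcal B,\ 1\le j\le\kappa).
\end{equation}

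Fix $\alpha=(a,b)\in\mathcal A\times\mathcal B$, with domain $T$. All our events lie in $\{x_Z=z\}$, so $Z\subseteq T$ by the uniqueness of (\ref{eq:expand}). Let $i\in T\cap I$ and $k\in T\cap K$. Some $a'\in\mathcal A$ does not assign the value $\alpha_i$ to $i$, for otherwise (\ref{eq:expand}) would force all marked points to agree at $i$. Similarly some $b'\in\mathcal B$ does not assign $\alpha_k$ to $k$.

Take any $p\in\mathcal P$. Let the labels $y_v=\ell_v(\alpha_v)$, $v\in T$, vary freely, and keep all other labels constant. The left side of (\ref{eq:cross}) is the margin $p(y_T)$. On the right, the factor at $(a,b')$ does not involve $y_k$, and the other two do not involve $y_i$. Hence $Y_i\indep Y_k\mid Y_{T\setminus\{i,k\}}$. For positive laws the pairwise Markov property implies the global one \cite[Theorem 3.7]{La}, so
\begin{equation}\label{eq:ci}
Y_{T\cap I}\indep Y_{T\cap K}\mid Y_Z .
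\end{equation}
By the choice of $\mathcal P$, this holds throughout $\Hy$.

Now let $(r,e,x)$ be the triple from Step 4, and let $R=R(A_r^e,x)$. Replacing any subset of the coordinates $x_i$, $i\in R$, by the marked values $\bar x_i$ gives $2^{|R|}$ points of the box. Only $x$ itself lies in $A_r^e$, as one sees from the definition of $V_i$ at the first replaced coordinate. So the alternating sum of the left side of (\ref{eq:expand}) over these points is non-zero. A pattern whose domain omits an element of $R$ contributes zero to that sum. Hence some pattern with a non-zero coefficient has domain $T\supseteq R$. Then (\ref{eq:ci}) gives (b) for this triple, a contradiction.
\end{proof}

\subsection{The exact bounds}

\begin{theorem}\label{thm:main}
Let $\M$ be either
\begin{enumerate}
\item[(i)] $\M_G$, for a causal BN $G$ with hidden confounders, or
\item[(ii)] $\Hy(\X)$, for a free hypothesis $\Hy$, with all $q_i\ge q_0(\Hy)$.
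\end{enumerate}
Then, as $\C$ ranges over all CEG's on $\X$ that contain $\M$,
\[
\min_\C d(\C)=\min_\sigma d(\sigma),\qquad\min_\C s(\C)=\min_\sigma s(\sigma).
\]
\end{theorem}

\begin{proof}
The ordered CEG's attain the right-hand sides. The lower bounds follow from Lemmas~\ref{lem:order}, \ref{lem:hidden} and~\ref{lem:free}.
\end{proof}

\begin{corollary}
If a model as in Theorem~\ref{thm:main} is the model of a CEG on $\X$, then it is the model of a BN on $X_1,\dots,X_n$.
\end{corollary}

\begin{proof}
The model of a CEG $\C$ is closed in the open simplex, and its primitive probabilities make it homeomorphic to $\mathbb R^{d(\C)}$. If this model is $\M$, it lies in the model of some $\C_\sigma$ with $d(\sigma)\le d(\C)$. By invariance of domain the two dimensions are equal and $\M$ is open in the model of $\C_\sigma$. It is also closed, so the two models coincide.
\end{proof}

\begin{example}[Continuation of Example~\ref{ex:trial}]
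No two observed variables are d-separated by a set of observed variables. Since d-separation is complete for discrete BN's \cite{Me}, we have $\Par(i)=\pre(i)$ for every ordering, and $d(\sigma)=q_N-1$. So every CEG on the observed records that contains the model is saturated, whatever the state spaces.
\end{example}

\begin{example}
Let $\Hy$ assert that $n\ge3$ variables are pairwise independent, and let all $q_i=q\ge q_0(\Hy)$. For distinct $i,j,k$ it contains the binary law proportional to $2+(-1)^{y_i+y_j+y_k}$. Splitting these laws shows that $\Par(i)=\pre(i)$ whenever $i$ has at least two predecessors. The least dimension of a containing CEG is therefore $q^n-1-(q-1)^2$. The $\binom n2$ factorisations together save no more parameters than one of them does.
\end{example}

\section{The cost of manipulation}\label{sec:man}

\subsection{Expressing the manipulations of a causal BN}

Let $G$ be a causal BN with hidden confounders, and fix $k\in N$. Setting $X_k=a$ replaces the table $\theta_k$ by the point mass at $a$ \cite{Pe}. Write $P_\theta^a$ for the resulting law on $\X$.

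A \emph{manipulation} of a CEG \cite[Definition 3.1]{RS} consists of a set $D$ of situations and a distribution $\widehat\pi(\cdot|A)$ on the children of each $A\in D$. Its effect is to replace the primitive probabilities at $D$ by $\widehat\pi$ and to keep all others. We allow every such manipulation, whether or not it is positioned or staged.

\begin{definition}
Let $\C$ contain $\M_G$, and let $J\subseteq N$. We say that $\C$ \emph{expresses the manipulations of $J$} if for each $k\in J$ and $a\in\X_k$ there is a manipulation of $\C$, not depending on $\theta$, that turns $P_\theta$ into $P_\theta^a$ for every positive $\theta$.
\end{definition}

Let $\de(k)$ be the set of proper descendants of $k$, and let $\nd(k)=N\setminus(\de(k)\cup\{k\})$. Join two observed vertices if they share a hidden parent, and let $\dis(k)$ be the connected component of $k$. Let $\mb(k)$ consist of $\dis(k)$ and the observed parents of its members, with $k$ removed.

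\begin{definition}
An ordering of $N$ is \emph{$J$-admissible} if every $k\in J$ comes after all of $\mb(k)$ and before all of $\de(k)$.
\end{definition}

The next lemma restates the known formula for fixing a vertex \cite{RERS,TP}. We include the short proof.

\begin{lemma}\label{lem:suff}
If $\sigma$ is $J$-admissible, then $\C_\sigma$ expresses the manipulations of $J$.
\end{lemma}

\begin{proof}
Let $k\in J$. Let $Q$ be the product of the tables of $\dis(k)$ and of their hidden parents, summed over those hidden parents. Define $\bar Q$ in the same way from the remaining vertices, and let $Q'$ be $Q$ with $\theta_k$ omitted. Then $P_\theta=Q\bar Q$ and $P^a_\theta=1\{x_k=a\}\,Q'\bar Q$.

The factor $Q$ involves only $x_k$ and $x_{\mb(k)}$, and $\mb(k)\subseteq\nd(k)$ by admissibility. So no member of $\dis(k)$ is a child of $k$, and $Q'=\sum_{x_k}Q$. Summing $\bar Q$ over $x_{\de(k)}$ leaves a function of $x_{\nd(k)}$. Thus $P_\theta(x_k|x_{\nd(k)})=Q/Q'$. This also equals $P_\theta(x_k|x_{\pre(k)})$, because $\mb(k)\subseteq\pre(k)\subseteq\nd(k)$. Forcing the value $a$ at all situations that read $X_k$ therefore gives $P^a_\theta$.
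\end{proof}

\subsection{The shape of the tree}

\begin{lemma}\label{lem:shape}
Let $\C$ contain $\M_G$ and express the manipulations of $\{k\}$. Let $A$ be a situation in which $k$ is not fixed. Then
\begin{enumerate}
\item no child of $A$ depends on a variable in $\de(k)$;
\item if a child of $A$ depends on $k$, then every variable in $\mb(k)$ is fixed in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(D_a,\widehat\pi_a)$ express the setting $X_k=a$. For $B\in D_a$ we have $P_\theta^a(B^e)=\widehat\pi_a(B^e|B)P_\theta^a(B)$ for all $\theta$. Taking $\theta=\delta(x)$ shows that
\begin{equation}\label{eq:force}
B\in D_a,\quad x\in B^e,\quad x_k=a\qquad\Longrightarrow\qquad\widehat\pi_a(B^e|B)=1 .
\end{equation}

We show by induction from the root that $A$ and its children have the form
\begin{equation}\label{eq:form}
F\times V\times\X_{\de(k)},\qquad F\subseteq\X_{\nd(k)},\quad V\subseteq\X_k .
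\end{equation}
This gives Item 1. The root has this form. Suppose that $A$ does, with $|V|\ge2$, and for $x\in A$ let $\chi(x)$ be the child containing $x$.

\smallskip
\emph{Case 1: $A\notin D_a$ for some $a\in V$.} Then $P_\theta(A^e)P_\theta^a(A)=P_\theta^a(A^e)P_\theta(A)$ for all $\theta$ and $e$. So if $P_\theta$ and $P_\theta^a$ are point masses at points $x,y\in A$, then $\chi(x)=\chi(y)$. Taking $\theta=\delta(x)$ shows that $\chi$ does not depend on $x_k$.

Suppose that $\chi$ depends on some descendant of $k$, and take a shortest path $k=c_0\to\dots\to c_l$ to such a descendant. Then $\chi$ does not depend on $c_0,\dots,c_{l-1}$. Choose $x,x'\in A$ differing only at $c_l$, with $\chi(x)\ne\chi(x')$. We may take $x_k\ne a$. Modify $\delta(x)$ by a relay along the path, with $x^*_{c_l}=x'_{c_l}$. Then $P_\theta$ is the point mass at $x$, while $P_\theta^a$ is the point mass at a point $y\in A$ that differs from $x'$ only at $c_0,\dots,c_{l-1}$. So $\chi(x)=\chi(y)=\chi(x')$, a contradiction. Thus $\chi$ is a function of $x_{\nd(k)}$, and the children have the form (\ref{eq:form}) with the same $V$.

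\smallskip
\emph{Case 2: $A\in D_a$ for all $a\in V$.} By (\ref{eq:force}), $\chi$ is a function of $x_k$, so the children have the form (\ref{eq:form}). This completes the induction.

\smallskip
The set $V$ shrinks only in Case 2. For Item 2 it is therefore enough to show that in Case 2 all of $\mb(k)$ is fixed in $A$. If not, there are $x,x'\in A$ with $\chi(x)\ne\chi(x')$ that differ somewhere on $\mb(k)$. Put $a=x_k$. By (\ref{eq:force}), for positive $\theta$ the ratio $P_\theta(x)/P_\theta^a(x)$ is the product of the unmanipulated edge probabilities at the situations of $D_a$ on the path of $x$. One of these is $P_\theta(\chi(x)|A)\le1-P_\theta(x')$. So for all $\theta$,
\begin{equation}\label{eq:ineq}
P_\theta(x)\le P_\theta^a(x)\,\bigl(1-P_\theta(x')\bigr).
\end{equation}

We construct a $\theta$ that violates (\ref{eq:ineq}). Let each hidden variable be uniform on two of its states, called $0$ and $1$. Let $\omega$ be $x$ with all hidden values $0$, and let $\omega'$ be $x'$ with all hidden values $1$. An observed vertex $v\ne k$ takes the value $x_v$ if its parents agree with $\omega$, and $x'_v$ if they agree with $\omega'$. It tosses a fair coin between these if both apply, and takes a value other than $x_v$ if neither does. The vertex $k$ takes $x'_k$ if its parents agree with $\omega'$, and $a$ otherwise. The configuration $\omega'$ shows that $P_\theta(x')>0$, and $\omega$ shows that $P_\theta^a(x)>0$.

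Consider a configuration $(x,h)$ that contributes to $P_\theta^a(x)$. If an observed $v\ne k$ has a hidden parent with value $1$ in $h$, then $(x,h)$ must agree with $\omega'$ on $v$ and all its parents. Suppose that $(x,h)$ agreed with $\omega'$ on the parents of $k$. Then the agreement would spread through $\dis(k)$ along shared hidden parents, and $x$ and $x'$ would agree on $\mb(k)$, which is false. So $k$ takes the value $a$ with probability one given its parents in $(x,h)$. Hence $P_\theta(x)=P_\theta^a(x)$, contradicting (\ref{eq:ineq}).
\end{proof}

\subsection{The exact cost}

\begin{theorem}\label{thm:causal}
Let $G$ be a causal BN with hidden confounders, and let $J\subseteq N$. There is a CEG on $\X$ that contains $\M_G$ and expresses the manipulations of $J$ if and only if there is a $J$-admissible ordering. In that case the least dimension and the least size of such a CEG are the minima of $d(\sigma)$ and $s(\sigma)$ over the $J$-admissible orderings.
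\end{theorem}

\begin{proof}
Let $\C$ be such a CEG. By Lemmas~\ref{lem:order}, \ref{lem:hidden} and~\ref{lem:suff} it is enough to show that its random ordering is always $J$-admissible. Let $k\in J$, with $k\in S_{t+1}\setminus S_t$. By (\ref{eq:sandwich}), $k$ is not fixed in $A_t$, and $A_{t+1}$ depends on $k$. By Lemma~\ref{lem:shape}, $\mb(k)$ is fixed in $A_t$ and $A_{t+1}$ depends on no descendant of $k$. Using (\ref{eq:sandwich}) again, $\mb(k)\subseteq S_t$ and $\de(k)\cap S_{t+1}=\emptyset$.
\end{proof}

\begin{example}[Continuation of Example~\ref{ex:engine}]
There are no hidden variables, so the $N$-admissible orderings are the topological ones. The only one is $X_1,\dots,X_m,X_m',\dots,X_1'$. Its frontier has $i-1$ variables at $X_i$, $m$ variables at $X_m'$, and $i+1$ variables at $X_i'$ for $i<m$. The least size of a CEG that expresses the manipulations of all the variables is therefore exactly
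\[
(2^m-1)+2^m+(2^{m+1}-4)=2^{m+2}-5 .
\]
Reversing the Markov chain $X_1,\dots,X_m$ does not change the model. In the ordering $X_m,X_m',\dots,X_1,X_1'$ every frontier after the first two has two variables. So the same statistical model has a CEG of size $8m-5$.
\end{example}

\begin{example}
Take the front-door graph $X_1\to X_2\to X_3$, with a hidden common parent of $X_1$ and $X_3$. The law after setting $X_1$ is identified from the observed law \cite{Pe}. But $3\in\mb(1)\cap\de(1)$, so no ordering is $\{1\}$-admissible. No event tree on the observed records yields these laws through its manipulations.
\end{example}

\section{Discussion}

For the models considered here, the three reservations in \cite{RS} cannot be removed by a better choice of tree. Questions about functions of the variables, orders that vary between branches, and stages that match unlike events do not save a single parameter or a single unit of size. Example~\ref{ex:parity} shows that CEG's can gain exponentially on other models, where the hypothesis is tied to a particular sample space.

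The bounds concern CEG's whose atoms are the observed configurations and whose models contain the hypothesis exactly. They do not cover approximation, structural zeros, or trees with additional unobserved branches. In particular the front-door example does not conflict with identification theorems for such trees \cite{RS,Th,TSR}. Theorem~\ref{thm:causal} also asks for the whole manipulated law, and a smaller CEG may suffice for the effect on one outcome.

The threshold $q_0(\Hy)$ comes from Ramsey's theorem and from the state spaces of the members of $\mathcal P$, and we give no useful estimate of it. Some threshold is needed for free hypotheses in general, and none is needed for causal BN's. We do not know whether one is needed for lists of conditional independence statements.

\end{document}
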